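# Absolute Penalized Convex Minimization in Generalized Linear Models with Nearly Linear Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted $\ell_1$-penalized estimation in generalized linear models with a bounded deterministic design. When only restricted invertibility of the Fisher information at the true parameter is assumed, the oracle inequalities of Huang and Zhang (2012) require $n\gtrsim s^2\log p$, where $s$ is the number of nonzero coefficients. We add to the negative log-likelihood a convex term built from the probability integral transform. The resulting weighted Lasso satisfies oracle inequalities of the same form when $n\gtrsim s\log p\log n$, and so does its multistage version. The results hold for every sparse coefficient vector, with no bound on the linear predictor and no sub-Gaussian or higher-moment condition on the design. The likelihood Lasso has no such guarantee: on a Hadamard design with $s\ge20\sqrt n$, its error in logistic regression can exceed $1/12$ for every penalty level and every response vector.

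*Key words:* Adaptive Lasso, fixed design, generalized linear models, oracle inequality, restricted strong convexity, sparsity.

## 1 Introduction

In linear regression with $n$ observations, $p$ variables and $s$ nonzero coefficients, the Lasso has $\ell_2$ error of order $\sqrt{s(\log p)/n}$ under a restricted eigenvalue or cone invertibility condition (Bickel, Ritov and Tsybakov, 2009; Ye and Zhang, 2010). No further relation between $s$ and $n$ is needed. In a generalized linear model (GLM), the analogue of the Gram matrix is the Fisher information $\Sigma^*$ at the true vector $\beta^*$. We ask how far the same condition on $\Sigma^*$ gives the same conclusion.

Huang and Zhang (2012), cited below as HZ, extended the linear theory to weighted and multistage Lasso estimators with convex losses. Their Theorems 1, 2 and 4 contain an additional localization condition, which keeps the estimator in a region where the loss is nearly quadratic. For a general bounded design this condition amounts to $s\lambda\lesssim1$, where $\lambda$ is the penalty level, or $n\gtrsim s^2\log p$. The same scaling appears in Bach (2010) and van de Geer and Müller (2012).

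Larger $s$ has been reached under further assumptions. Negahban et al. (2012) and Loh and Wainwright (2015) used sub-Gaussian random designs. Ostrovskii and Bach (2021) studied self-concordant losses, including a modified logistic loss, under sub-Gaussian assumptions. Fan et al. (2018) analyzed multistage methods under eigenvalue conditions that hold throughout a neighborhood of $\beta^*$. One can also confine the linear predictor to a known set on which the variance function is bounded below (van de Geer and Müller, 2012, Section 9; Abramovich and Grinshtein, 2016). In logistic and Poisson regression, the constants then deteriorate exponentially in the assumed bound on $|X\beta^*|_\infty$. To our knowledge, no earlier result reaches nearly linear sparsity for all bounded designs and all targets from restricted invertibility of $\Sigma^*$ alone.

This article makes three contributions.

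- We construct a convex loss with mean-zero gradient at $\beta^*$. Its Bregman divergence is bounded below on all of $\mathbb R^p$ by a multiple of $b'\Sigma^*b$, up to an $\ell_1$ remainder whose order is sharp.
- For this loss, we prove oracle and multistage inequalities of the form given in HZ, with $n\gtrsim s^2\log p$ replaced by $n\gtrsim s\log p\log n$.
- We show that the likelihood Lasso and its multistage version can be inconsistent in the new range. Thus a better analysis of the estimators in HZ cannot give these results.

Section 2 defines the estimator. Sections 3 and 4 give the oracle and multistage inequalities. Section 5 gives lower bounds for the likelihood, and Section 6 discusses limitations. The proofs are collected in the Appendix.

## 2 Absolute penalized minimization of an augmented loss

### 2.1 Definition and the KKT conditions

Let $X$ be a deterministic $n\times p$ matrix, $p\ge2$, with rows $x^i$, columns $x_j$ and entries $|x_{ij}|\le K$. Let $P_\theta$ have density $\exp\{\theta y-\psi_0(\theta)\}$ with respect to a fixed measure, where $\psi_0$ is finite on $\mathbb R$. A known dispersion parameter can be absorbed by rescaling. We observe independent $y_i\sim P_{\theta_i^*}$ with $\theta_i^*=x^i\beta^*$. Dots denote derivatives and $|\cdot|_q$ is the $\ell_q$ norm. Put
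$$S_0=\{j:\beta_j^*\ne0\},\qquad s=|S_0|\ge1,\qquad \Sigma^*=X'\operatorname{diag}\{\ddot\psi_0(\theta_i^*)\}X/n .$$

We assume throughout that, for some $\tau>0$ and $\eta\ge0$,
$$e^{-\eta}\ddot\psi_0(\theta_i^*)\le\ddot\psi_0(\theta_i^*+t)\le e^{\eta}\ddot\psi_0(\theta_i^*),\qquad |t|\le1/\tau,\ \ i\le n. \tag{1}$$
The smoothness condition of HZ, with constants $(M_1,\eta^*)$, implies (1) for $0<\eta\le\eta^*$ and $\tau\ge M_1/\eta$. In logistic and Poisson regression, (1) holds with $\tau=\eta=1$ for every $\beta^*$.

Define
$$U_\theta(y,a)=P_\theta(Y<y)+aP_\theta(Y=y),\qquad g(y,\theta)=\int_0^1\log\frac{1-U_\theta(y,a)}{U_\theta(y,a)}\,da .$$
We disregard those $y$ with $P_\theta(Y\le y)P_\theta(Y\ge y)=0$. They form a null set that does not depend on $\theta$. The function $U_\theta$ is the randomized probability integral transform, used for GLM diagnostics by Dunn and Smyth (1996). The randomization is integrated out in $g$.

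The augmented loss and the weighted Lasso are
$$\ell_\tau(\beta)=\frac1n\sum_{i=1}^n\Big\{\psi_0(x^i\beta)-y_ix^i\beta+\tau\int_0^{x^i\beta}g(y_i,t)\,dt\Big\},$$
$$\hat\beta\in\arg\min_\beta\Big\{\ell_\tau(\beta)+\sum_{j=1}^p\lambda_j|\beta_j|\Big\},\qquad\lambda_j=\lambda\hat w_j. \tag{2}$$
The weights $\hat w_j\ge0$ may depend on the data. The negative log-likelihood used in HZ is $\ell_0$.

**Lemma 1.** *(i) The function $g(y,\cdot)$ is finite and continuous, and for $\theta_1<\theta_2$,*
$$g(y,\theta_2)-g(y,\theta_1)\ge\int_{\theta_1}^{\theta_2}|\dot\psi_0(t)-y|\,dt .$$
*For binary responses, $g(y,\cdot)$ is also 1-Lipschitz.*

*(ii) Under $P_\theta$, the variable $g(Y,\theta)$ has mean zero and variance at most $4$. Moreover, $E_\theta e^{tg(Y,\theta)}\le e^{2t^2}$ for $|t|\le1/2$.*

Thus the added term has curvature at least $\tau$ times the absolute residual. It supplies curvature where an observation is fitted badly, even if the variance function is nearly zero there.

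Since $\ell_\tau$ is convex and differentiable, (2) is equivalent to the KKT conditions
$$-\{\dot\ell_\tau(\hat\beta)\}_j=\lambda_jd_j,\qquad |d_j|\le1,\qquad d_j\hat\beta_j=|\hat\beta_j|. \tag{3}$$

**Example 2.1 (Logistic and log-linear models).** Let $H(u)=-u\log u-(1-u)\log(1-u)$, and let $F_\theta$ be the distribution function of $P_\theta$. For integer responses,
$$g(y,\theta)=\frac{H(F_\theta(y))-H(F_\theta(y-1))}{F_\theta(y)-F_\theta(y-1)} .$$
In logistic regression, with $\mu=e^\theta/(1+e^\theta)$, the derivative of the loss of one observation is therefore
$$(\mu-y)\Big\{1+\frac{\tau H(\mu)}{\mu(1-\mu)}\Big\}. \tag{4}$$
The loss grows quadratically on the side of misclassification. It belongs to the familiar class of proper binary losses obtained by reweighting the score (Buja, Stuetzle and Shen, 2005).

### 2.2 The basic inequality and the noise level

Put
$$\zeta=-\dot\ell_\tau(\beta^*),\qquad \Delta_\tau(b)=\langle b,\dot\ell_\tau(\beta^*+b)-\dot\ell_\tau(\beta^*)\rangle .$$
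The quantity $\Delta_0(b)$ is the symmetrized Kullback–Leibler divergence per observation, which is the prediction loss in HZ. Lemma 1 gives $\Delta_\tau\ge\Delta_0\ge0$.

For $h=\hat\beta-\beta^*$, (3) gives $\Delta_\tau(h)=\sum_jh_j(\zeta_j-\lambda_jd_j)$. Hence
$$\Delta_\tau(h)\le\sum_{j\in S_0}(|\zeta_j|+\lambda_j)|h_j|+\sum_{j\notin S_0}(|\zeta_j|-\lambda_j)|h_j|. \tag{5}$$

Fix $0<\epsilon<1$, let $L=\log(4p/\epsilon)$, and define
$$\sigma=\max_j\Big\{(e^\eta\Sigma^*_{jj})^{1/2}+\frac{2\tau|x_j|_2}{\sqrt n}\Big\},\qquad \lambda_0=\sigma\sqrt{\frac{2L}n}+\frac{3\tau KL}n .$$

**Lemma 2.** *We have $P\{|\zeta|_\infty\le\lambda_0\}\ge1-\epsilon$, and $E\zeta_j^2\le\sigma^2/n$ for all $j$.*

## 3 Oracle inequalities

### 3.1 The Hessian and a global curvature bound

Fix $0<\alpha\le1$. This number enters only the analysis. Define
$$\Lambda=\log(2p)\log(4n+2)+\log(1/\epsilon),\qquad c=\frac{e^{-\eta}(1-\alpha/2)}{(1+\alpha)^2},\qquad \nu=\frac{80\tau^2K^2\Lambda}{\alpha^3n}.$$

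**Theorem 1.** *With probability at least $1-\epsilon$,*
$$\Delta_\tau(b)\ge c\,b'\Sigma^*b-\nu|b|_1^2\qquad\text{for all }b\in\mathbb R^p. \tag{6}$$

There is no restriction on the size of $b$ or of $X\beta^*$. In contrast, the logistic likelihood divergence $\Delta_0(tb)$ grows at most linearly in $t$. The order of $\nu$ cannot be reduced in general.

**Proposition 1.** *Consider logistic regression with true coefficient vector zero, and fix $\tau>0$ and any $c>0$. Let $n\to\infty$ with $n^4\le p\le\exp(n^{1/3})$. There are designs with entries $\pm1$ such that, with probability tending to one, (6) fails for every $\nu<c\log p\log n/(32n)$.*

### 3.2 Oracle inequalities for the weighted Lasso

We use the cone and the invertibility factors of HZ. Let $S\supseteq S_0$, and let $W=\operatorname{diag}(w)$ have nonnegative entries, scaled so that $w_j\ge1$ for $j\notin S$. For $\xi>0$, define
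$$\Omega_0=\{\hat w_j\le w_j\ \forall j\in S,\ \ \hat w_j\ge w_j\ \forall j\notin S\},$$
$$\mathscr C(\xi,S)=\{b\ne0:|W_{S^c}b_{S^c}|_1\le\xi|b_S|_1\},$$
$$\kappa_*^2(\xi,S)=\inf_{b\in\mathscr C(\xi,S)}\frac{|S|\,b'\Sigma^*b}{|b_S|_1^2},\qquad F_0(\xi,S;\phi)=\inf_{b\in\mathscr C(\xi,S)}\frac{b'\Sigma^*b}{|b_S|_1\phi(b)} .$$
Here $\phi$ is any nonnegative function with $\phi(0)=0$, such as an $\ell_q$ norm. Let $\Omega_*$ be the event that $|\zeta|_\infty\le\lambda_0$ and (6) both hold. Then $P(\Omega_*)\ge1-2\epsilon$.

**Theorem 2.** *Let $\bar\lambda=|w_S|_\infty\lambda+\lambda_0$. Suppose that $\bar\lambda\le\xi(\lambda-\lambda_0)$ and*
$$c_S:=c-\frac{\nu(1+\xi)^2|S|}{\kappa_*^2(\xi,S)}>0. \tag{7}$$
*In the event $\Omega_0\cap\Omega_*$, the minimum in (2) is attained. For every minimizer and every $\phi$, the error $h=\hat\beta-\beta^*$ satisfies*
$$\phi(h)\le\frac{\bar\lambda}{c_SF_0(\xi,S;\phi)},\qquad \Delta_0(h)+(\lambda-\lambda_0)|W_{S^c}h_{S^c}|_1\le\frac{\bar\lambda^2|S|}{c_S\kappa_*^2(\xi,S)} .$$

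**Corollary 1.** *Take $\hat w_j=w_j=1$, $\epsilon=1/p$ and $\lambda=2\lambda_0$. Suppose that $b'\Sigma^*b\ge c_*|b|_2^2$ on $\mathscr C(3,S_0)$. There is a numerical constant $C$ such that, if*
$$n\ge Ce^\eta\tau^2K^2c_*^{-1}\,s\log(2p)\log(2n),$$
*then with probability at least $1-2/p$,*
$$|h|_2\le\frac{12e^\eta\lambda_0\sqrt s}{c_*},\qquad |h|_1\le\frac{48e^\eta\lambda_0s}{c_*},\qquad\Delta_0(h)\le\frac{36e^\eta\lambda_0^2s}{c_*}.$$

**Remark 3.1.** The conclusions of Theorem 2 have the form of those in Corollary 1 and Theorem 2(ii)–(iii) of HZ, with $c_S$ in place of $e^{-\eta}$. The change is in the hypothesis. Their Theorem 2(iii) requires $M_1K(1+\xi)|S|\bar\lambda\lesssim\kappa_*^2$, whereas (7) requires $\tau^2K^2(1+\xi)^2|S|\Lambda/n\lesssim\kappa_*^2$. For $p$ polynomial in $n$ and the other quantities of order one, the admissible sparsity rises from $\sqrt{n/\log n}$ to $n/\log^2n$. Parts (i) and (ii) of their theorem allow larger $s$ for favorable designs, through truncated or third moments of $x^ib$. Theorem 4 below shows that they cannot do so for all bounded designs.

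**Remark 3.2.** In logistic regression $t^2\ddot\psi_0(t)\le1/2$, so the eigenvalue condition of Corollary 1 forces $|\beta^*|_2^2\le1/(2c_*)$. For $c_*\asymp1$, the rate $\sqrt{s(\log p)/n}$ therefore improves on the zero estimator only when $s\log p\lesssim n$. Corollary 1 covers this whole range up to the factor $\log n$.

**Example 3.1 (Linear regression).** For Gaussian responses, (1) holds with $\eta=0$ for every $\tau$. Letting $\tau\to0$ and then $\alpha\to0$ gives $c_S\to1$. Theorem 2 then reduces to the usual cone invertibility bound for least squares.

## 4 Adaptive and multistage methods

Let $\dot\rho_\lambda:[0,\infty)\to[0,\lambda]$ be $\kappa$-Lipschitz with $\dot\rho_\lambda(0)=\lambda$. The derivatives of the SCAD and minimax concave penalties are examples. Let $\hat\beta^{(0)}$ solve (2) with $\lambda_j=\lambda$, and let $\hat\beta^{(k+1)}$ solve (2) with
$$\lambda_j=\dot\rho_\lambda(|\hat\beta_j^{(k)}|). \tag{8}$$
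The contraction argument below follows Zhang (2010) and HZ, with Theorem 1 replacing their curvature conditions.

In this section the cones have $W=I$. Given $\xi>0$ and an integer $\ell^*\ge1$, let $F_*$ satisfy
$$b'\Sigma^*b\ge F_*|b_S|_2|b|_2\quad\text{for all }b\in\mathscr C(\xi,S),\ S\supseteq S_0,\ |S\setminus S_0|\le\ell^*.$$
Put $\Gamma=cF_*-\nu(1+\xi)^2(s+\ell^*)$.

**Theorem 3.** *Suppose that $\Gamma>\kappa$ and that $\lambda+\lambda_0\le\xi\{(1-\kappa\gamma_0)\lambda-\lambda_0\}$ for some $\gamma_0>0$. Define*
$$r_0=\frac\kappa\Gamma,\qquad R_0=\frac{(\lambda+\lambda_0)\sqrt s}{\Gamma},\qquad R_\infty=\frac{|\dot\rho_\lambda(|\beta^*_{S_0}|)|_2+|\zeta_{S_0}|_2}{\Gamma-\kappa}.$$
*In the event $\Omega_*\cap\{\max(R_0,R_\infty)\le\gamma_0\lambda\sqrt{\ell^*}\}$, all stages exist and*
$$|\hat\beta^{(k)}-\beta^*|_2\le(1-r_0^k)R_\infty+r_0^kR_0,\qquad k\ge0 .$$

**Corollary 2.** *Take $\xi=5$, $\ell^*=s$, $\lambda=4\lambda_0$ and $\dot\rho_\lambda(t)=(\lambda-\kappa t)_+$, with $0<\kappa\le\Gamma/4$. Let $s_1=\#\{j:0<|\beta_j^*|<\lambda/\kappa\}$. For $t>0$, with probability at least $1-2\epsilon-t^{-2}$,*
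$$|\hat\beta^{(k)}-\beta^*|_2\le\frac4{3\Gamma}\Big\{\lambda\sqrt{s_1}+(1+t)\sigma\sqrt{s/n}\Big\}\qquad\text{for all }k\ge\log_4(\lambda\sqrt n/\sigma).$$

**Remark 4.1.** Take $\epsilon=1/p$ and let $\alpha,\tau,\eta,K,\sigma,F_*$ be of order one. Then $\Gamma\ge cF_*/2$ once $n\gtrsim s\log p\log n$. If $s_1=0$, the oracle rate $\sqrt{s/n}$ is reached after $O(\log\log p)$ convex programs.

## 5 Lower bounds for the likelihood

A sparse direction can place all of its Fisher information on $n/s$ observations. In logistic regression, those observations contribute $O(1/s)$ to each coordinate of the likelihood gradient. This is too little to balance a penalty $\lambda\gg1/s$. In this section the estimators use $\ell_0$ in place of $\ell_\tau$.

**Theorem 4.** *Consider logistic regression.*

*(i) Let $n=p$ be a power of $2$, and let $s$ be a power of $4$ with $256\le s\le n$. There are a design with $x_{ij}=\pm1$ and $X'X=nI$, and an $s$-sparse $\beta^*$ with $|X\beta^*|_\infty\le1$ and $I/6\preceq\Sigma^*\preceq I/4$, such that the unweighted Lasso satisfies*
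$$|\hat\beta-\beta^*|_2>1/12$$
*for every $y\in\{0,1\}^n$ and every $\lambda>4/s$. If $s\ge20\sqrt n$, this holds for every $\lambda>0$.*

*(ii) There are numerical constants $c_0,C_0>0$ with the following property. Let $p=s$ be a multiple of $4$, and let $n\ge C_0s$ be a multiple of $s$. There are $\beta^*$ and a design with $|x_{ij}|\le2$ and $\Sigma^*\succeq c_0I$ such that, whenever $8/s<\lambda\le c_0/\sqrt s$ and $\kappa\le c_0$, with probability at least $1-2se^{-n\lambda^2/2}$ every iterate of (8) satisfies*
$$|\hat\beta^{(k)}-\beta^*|_2\ge1/2 .$$

For example, let $s\asymp n^a$ with $1/2<a<1$. In (i), the likelihood Lasso is inconsistent even with oracle tuning. In (ii), no number of stages repairs it at the usual penalty level with a penalty of small concavity. On both designs, Corollary 1 gives error $O_P(\sqrt{s(\log n)/n})=o_P(1)$ for the augmented loss.

## 6 Discussion

Under restricted invertibility of $\Sigma^*$ alone, the likelihood Lasso needs $s\lambda\lesssim1$ in the worst case. A convex change of loss removes this restriction and preserves the form of the oracle inequalities.

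There are three limitations.

- The added score enlarges the noise constant $\sigma$. This costs a constant factor when $\tau$ and $K$ are bounded and $\max_j\Sigma^*_{jj}$ is bounded away from zero. It can cost more when all the variances are small.
- The centering of $g$ uses the full response distribution, so a correctly specified mean alone does not suffice.
- Proposition 1 shows that the factor $\log n$ is needed in Theorem 1. We do not know whether it is needed in Corollary 1.

## 7 Appendix

**Proof of Lemma 1.** (i) Write $U=U_\theta(y,a)$. We have $U\ge aP_\theta(Y\le y)$ and $1-U\ge(1-a)P_\theta(Y\ge y)$. These bounds give finiteness of $g$ and, by dominated convergence, continuity in $\theta$.

Fix $0<a<1$ and put $J=I\{Y<y\}+aI\{Y=y\}$, so that $U=E_\theta J$. Let
$$\mu_-=E_\theta(YJ)/U,\qquad \mu_+=E_\theta\{Y(1-J)\}/(1-U).$$
Differentiating the density gives
$$\frac{\partial}{\partial\theta}\log\frac{1-U}{U}=\mu_+-\mu_- .$$
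Both $y$ and $\dot\psi_0(\theta)=U\mu_-+(1-U)\mu_+$ lie in $[\mu_-,\mu_+]$. Hence the derivative is at least $|\dot\psi_0(\theta)-y|$. For binary responses it is at most one. Integrating over $\theta$ and $a$ proves (i).

(ii) If $V$ is uniform on $(0,1)$ and independent of $Y\sim P_\theta$, then $U_\theta(Y,V)$ is uniform. Thus $g(Y,\theta)=E(Z\mid Y)$ for a standard logistic variable $Z$. This variable has mean zero, variance $\pi^2/3$, and
$$\log Ee^{tZ}=\log\frac{\pi t}{\sin\pi t}=-\sum_{k\ge1}\log(1-t^2/k^2).$$
The last expression is convex in $t^2$, vanishes at zero, and equals $\log(\pi/2)<1/2$ at $t^2=1/4$. It is therefore at most $2t^2$ for $|t|\le1/2$. Jensen's inequality completes the proof. $\square$

**Proof of Lemma 2.** If $\log Ee^{tZ}\le Vt^2/2$ for $|t|\le1/B$, then Chernoff's bound at $t=\min\{\sqrt{2L/V},1/B\}$ gives
$$P\{|Z|>\sqrt{2VL}+BL\}\le2e^{-L}.$$
Write $n\zeta_j=Z_1-\tau Z_2$, where
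$$Z_1=\sum_ix_{ij}\{y_i-\dot\psi_0(\theta_i^*)\},\qquad Z_2=\sum_ix_{ij}g(y_i,\theta_i^*).$$
By (1), the bound applies to $Z_1$ with $V=ne^\eta\Sigma^*_{jj}$ and $B=\tau K$. By Lemma 1, it applies to $Z_2$ with $V=4|x_j|_2^2$ and $B=2K$. A union bound over $j$ gives the first assertion. Minkowski's inequality gives the second. $\square$

Theorem 1 rests on the following lower-tail inequality. The technique used to prove it is not new. Covering a linear class by the updates of an online algorithm goes back to Zhang (2002). Multiscale level sets were used for restricted isometries by Haviv and Regev (2017), and entropic descent by Burstein, Iosevich and Krause (2026). We prove in full the version we need, which allows unequal and unbounded random weights.

**Lemma 3.** *Let $a_1,\dots,a_n$ be independent and nonnegative, with $Ee^{-a_i}\le e^{-m_i}$ for constants $m_i\ge0$. Let $\Phi(u)=\int_0^{u_+}\chi(t)\,dt$, where $0\le\chi(t)\le2t$. With probability at least $1-\epsilon/2$, for all $b\in\mathbb R^p$,*
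$$\sum_ia_i\Phi(x^ib)\ge\sum_im_i\Phi\Big(\frac{x^ib}{1+\alpha}\Big)-\frac{40K^2\Lambda}{\alpha^2}|b|_1^2 .$$

**Proof.** *Step 1: a fixed family of sets.* Put $z^i=(x^i,-x^i)/K\in[-1,1]^{2p}$. Consider nonempty words $\omega$ in the $2n+1$ letters $\star$ and $(i,\pm)$, $i\le n$.

Each word determines a probability vector $r(\omega)$ on $2p$ points as follows. Start with the uniform vector $r$ and a counter $k=0$. The letter $\star$ increases $k$ by one. The letter $(i,\pm)$ multiplies each $r_j$ by $\exp(\pm2^{-k}z_j^i)$ and renormalizes.

For each $\omega$ there are at most $n$ nonempty sets of the form $A=\{i:z^ir(\omega)>t\}$ with $t\in\mathbb R$. For a fixed set $A$, Markov's inequality gives $P\{\sum_Aa_i<\sum_Am_i-u\}\le e^{-u}$. There are $(2n+1)^l$ words of length $|\omega|=l$. Hence, outside an event of probability at most $\sum_{l\ge1}2^{-l}\epsilon/2=\epsilon/2$, all these pairs $(\omega,A)$ satisfy
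$$\sum_{i\in A}a_i\ge\sum_{i\in A}m_i-|\omega|\log(4n+2)-\log(2n/\epsilon). \tag{9}$$
The inequality is trivial for empty $A$.

*Step 2: encoding a vector.* Fix $b\ne0$. Let $B=K|b|_1$ and $q=(b_+,b_-)/|b|_1$, so that $x^ib=Bz^iq$. We build a word in rounds $k=1,2,\dots$. In round $k$, first append $\star$. Then, as long as some letter $(i,\pm)$ satisfies $\pm z^i(q-r)>2^{-k}$, append such a letter.

By Hoeffding's lemma, each of these updates changes the relative entropy $\sum_jq_j\log(q_j/r_j)$ by
$$\mp2^{-k}z^iq+\log\sum_jr_je^{\pm2^{-k}z^i_j}\le\mp2^{-k}z^i(q-r)+4^{-k}/2\le-4^{-k}/2 .$$
The relative entropy is nonnegative and is initially at most $\log(2p)$. So every round ends, and the numbers $N_k$ of updates in the rounds satisfy
$$\sum_{k\ge1}N_k4^{-k}\le2\log(2p).$$
The word $\omega_k$ at the end of round $k$ has length $\sum_{j\le k}(N_j+1)$, and $\max_i|z^i\{q-r(\omega_k)\}|\le2^{-k}$.

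*Step 3: integrating over levels.* For $0<t<1$, let $k=k(t)$ be the least positive integer with $2^{-k}\le\alpha t/2$. Then
$$\{i:z^iq>(1+\alpha)t\}\subseteq\{i:z^ir(\omega_k)>t+2^{-k}\}\subseteq\{i:z^iq>t\}.$$
Applying (9) to the middle set gives
$$\sum_ia_iI\{x^ib>Bt\}\ge\sum_im_iI\Big\{\frac{x^ib}{1+\alpha}>Bt\Big\}-|\omega_{k(t)}|\log(4n+2)-\log(2n/\epsilon).$$
Multiply by $B\chi(Bt)\le2B^2t$ and integrate over $(0,1)$. Since $|x^ib|\le B$, the two sums become those in the lemma.

For the remainder, note that $j\le k(t)$ implies $t<4\cdot2^{-j}/\alpha$. Therefore
$$\int_0^12t\,|\omega_{k(t)}|\,dt\le\frac{16}{\alpha^2}\sum_{j\ge1}(N_j+1)4^{-j}\le\frac{16}{\alpha^2}\Big\{2\log(2p)+\frac13\Big\}.$$
The total remainder is at most
$$\alpha^{-2}B^2\big[\{32\log(2p)+19/3\}\log(4n+2)+\log(1/\epsilon)\big]\le40\alpha^{-2}B^2\Lambda,$$
because $p\ge2$. $\square$

**Proof of Theorem 1.** Put $\delta=1/\tau$, $v_i=e^{-\eta}\ddot\psi_0(\theta_i^*)$, and
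$$a_i^+=\alpha\delta\{\dot\psi_0(\theta_i^*+\delta)-y_i\}_+,\qquad a_i^-=\alpha\delta\{y_i-\dot\psi_0(\theta_i^*-\delta)\}_+ .$$
Dropping the positive part and using (1),
$$\begin{aligned}\log Ee^{-a_i^+}&\le\psi_0(\theta_i^*+\alpha\delta)-\psi_0(\theta_i^*)-\alpha\delta\dot\psi_0(\theta_i^*+\delta)\\&=-\int_0^{\alpha\delta}\{\dot\psi_0(\theta_i^*+\delta)-\dot\psi_0(\theta_i^*+t)\}\,dt\le-m_i,\end{aligned}$$
where $m_i=\alpha(1-\alpha/2)\delta^2v_i$. The same calculation to the left of $\theta_i^*$ gives $\log Ee^{-a_i^-}\le-m_i$.

Let $G_i(u)=\dot\psi_0(\theta_i^*+u)+\tau g(y_i,\theta_i^*+u)$. For $t\ge\delta$, monotonicity of $\dot\psi_0$ gives $|\dot\psi_0(\theta_i^*+t)-y_i|\ge a_i^+/(\alpha\delta)$. By (1) and Lemma 1, for $u>0$,
$$G_i(u)-G_i(0)\ge v_i\min(u,\delta)+(\tau^2/\alpha)a_i^+(u-\delta)_+ .$$
The same bound holds for $G_i(0)-G_i(-u)$ with $a_i^-$ in place of $a_i^+$.

Put $u_i=x^ib$ and $\Phi(u)=u(u-\delta)_+$. Since $n\Delta_\tau(b)=\sum_iu_i\{G_i(u_i)-G_i(0)\}$,
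$$n\Delta_\tau(b)\ge\sum_iv_i|u_i|\min(|u_i|,\delta)+\frac{\tau^2}\alpha\sum_i\{a_i^+\Phi(u_i)+a_i^-\Phi(-u_i)\}.$$
Lemma 3 applies with $\chi(t)=(2t-\delta)I\{t>\delta\}$. Use it once for $(a_i^+)$ and $b$, and once for $(a_i^-)$ and $-b$. With probability at least $1-\epsilon$, for all $b$,
$$n\Delta_\tau(b)\ge(1-\alpha/2)\sum_iv_i\Big\{|u_i|\min(|u_i|,\delta)+\Phi\Big(\frac{|u_i|}{1+\alpha}\Big)\Big\}-n\nu|b|_1^2 .$$
For $u\ge0$ we have $u\min(u,\delta)+\Phi(u)=u^2$. Thus the expression in braces is at least $u_i^2/(1+\alpha)^2$, and (6) follows. $\square$

**Proof of Proposition 1.** We use a coupon-collector construction of the kind used for margin lower bounds by Grønlund et al. (2019). Let $k=\lfloor\frac12\log_2n\rfloor$ and $m=\lfloor\frac18\log_2p\rfloor$. Divide the rows into groups of size $k$, with at most one smaller group. Give all rows in group $l$ the same signs $(e_{lj})_{j\le p}$, chosen so that
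$$\Big|p^{-1}\sum_j\prod_{l\in T}e_{lj}\Big|\le2\sqrt{n/p}$$
for every nonempty set $T$ of groups. Such signs exist, because independent random signs fail with probability at most $2^{n+1}e^{-2n}<1$.

The number of full groups whose responses all equal one is binomial with mean $\lfloor n/k\rfloor2^{-k}\gg m$. With probability tending to one, there is therefore a set $D$ of $m$ such groups. Put
$$b_j=p^{-1}\prod_{l\in D}(1+e_{lj})\ge0 .$$
Expand the product and use $2^{m+1}\sqrt{n/p}\le2/n$. This gives $|b|_1\le1+2/n$, and $|x^ib-I\{l\in D\}|\le2/n$ for every row $i$ in group $l$.

The score (4) is negative for $y=1$. Thus the groups in $D$ contribute $O(t)$ to $\Delta_\tau(tb)$ as $t\to\infty$. The score is $(1/4+\tau)$-Lipschitz, so the other rows contribute at most $(1+4\tau)t^2/n^2$. Apply (6) to $tb$, divide by $t^2$, and let $t\to\infty$. We obtain
$$\nu(1+2/n)^2\ge c(1-2/n)^2\frac{mk}{4n}-\frac{1+4\tau}{n^2}.$$
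Finally, $mk/4\sim\log p\log n/(64\log^22)$ and $64\log^22<32$. $\square$

**Proof of Theorem 2.** On $\mathscr C(\xi,S)$,
$$|b|_1^2\le(1+\xi)^2|b_S|_1^2\le(1+\xi)^2|S|\,b'\Sigma^*b/\kappa_*^2(\xi,S).$$
Hence (6) gives $\Delta_\tau(b)\ge c_Sb'\Sigma^*b>0$ on the whole cone.

For $b\ne0$ and $t>0$, the right derivative of the objective (2) along the ray $\beta^*+tb$ is at least
$$\Delta_\tau(tb)/t+(\lambda-\lambda_0)|W_{S^c}b_{S^c}|_1-\bar\lambda|b_S|_1 .$$
This is positive if $b$ is outside the cone, and it tends to infinity with $t$ if $b$ is inside. The convex objective thus has no direction of recession and attains its minimum.

For a minimizer, (5) gives
$$\Delta_\tau(h)+(\lambda-\lambda_0)|W_{S^c}h_{S^c}|_1\le\bar\lambda|h_S|_1. \tag{10}$$
If $h\ne0$, then $h\in\mathscr C(\xi,S)$ and $c_Sh'\Sigma^*h\le\bar\lambda|h_S|_1$. The definition of $F_0$ gives the first bound. The definition of $\kappa_*$ gives $|h_S|_1\le\bar\lambda|S|/(c_S\kappa_*^2)$. Inserting this in (10) and using $\Delta_0\le\Delta_\tau$ gives the second. $\square$

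**Proof of Corollary 1.** Take $\alpha=1/2$, $\xi=3$ and $S=S_0$. Then $c=e^{-\eta}/3$, $\bar\lambda=3\lambda_0$, $\kappa_*^2\ge c_*$ and $F_0(3,S_0;|\cdot|_2)\ge c_*/\sqrt s$. For $C$ large enough, $c_S\ge e^{-\eta}/4$. Apply Theorem 2 and use $|h|_1\le4\sqrt s\,|h|_2$. $\square$

**Proof of Theorem 3.** For every $S$ in the definition of $F_*$, (6) implies
$$\Delta_\tau(b)\ge\Gamma|b_S|_2|b|_2,\qquad b\in\mathscr C(\xi,S). \tag{11}$$
At stage zero, (5) shows that the error $h$ is zero or lies in $\mathscr C(\xi,S_0)$, and that $\Delta_\tau(h)\le(\lambda+\lambda_0)\sqrt s\,|h_{S_0}|_2$. Thus $|h|_2\le R_0$.

Suppose that the asserted bound holds for $\tilde h=\hat\beta^{(k)}-\beta^*$. Then $|\tilde h|_2\le\gamma_0\lambda\sqrt{\ell^*}$. Hence the set
$$S=S_0\cup\{j:|\hat\beta_j^{(k)}|>\gamma_0\lambda\}$$
has $|S\setminus S_0|\le\ell^*$. For $j\notin S$, we have $\lambda_j\ge(1-\kappa\gamma_0)\lambda>\lambda_0$. With $h=\hat\beta^{(k+1)}-\beta^*$, (5) yields
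$$\Delta_\tau(h)+\{(1-\kappa\gamma_0)\lambda-\lambda_0\}|h_{S^c}|_1\le(\lambda+\lambda_0)|h_S|_1 .$$
So $h=0$ or $h\in\mathscr C(\xi,S)$. Existence at each stage follows from (11) by the ray argument in the proof of Theorem 2.

We now bound the coefficients in (5) more carefully.

- For $j\in S_0$, $\lambda_j\le\dot\rho_\lambda(|\beta_j^*|)+\kappa|\tilde h_j|$.
- For $j\in S\setminus S_0$, $|\zeta_j|-\lambda_j\le\lambda-\lambda_j\le\kappa|\tilde h_j|$.
- For $j\notin S$, $|\zeta_j|-\lambda_j\le0$.

The Cauchy–Schwarz inequality gives
$$\Delta_\tau(h)\le\{(\Gamma-\kappa)R_\infty+\kappa|\tilde h|_2\}|h_S|_2 .$$
By (11), $|h|_2\le(1-r_0)R_\infty+r_0|\tilde h|_2$. This completes the induction. $\square$

**Proof of Corollary 2.** Take $\gamma_0=1/(2\kappa)$, so that the condition on $\xi$ holds with equality. In $\Omega_*$,
$$\max(R_0,R_\infty)\le\frac{5\lambda\sqrt s}{4(\Gamma-\kappa)}\le\gamma_0\lambda\sqrt s .$$
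Also $r_0\le1/4$ and $|\dot\rho_\lambda(|\beta_{S_0}^*|)|_2\le\lambda\sqrt{s_1}$. By Lemma 2 and Markov's inequality, $|\zeta_{S_0}|_2\le t\sigma\sqrt{s/n}$ with probability at least $1-t^{-2}$. For the stated $k$, $r_0^kR_0\le5\sigma\sqrt{s/n}/(4\Gamma)$. Apply Theorem 3. $\square$

**Proof of Theorem 4.** Write $\hat\mu_i=\dot\psi_0(x^i\hat\beta)$ and $h=\hat\beta-\beta^*$.

(i) Let $n=2^N$ and $s=4^m$. Index rows and columns by $\mathbb F_2^N$ and put $x_{ij}=(-1)^{i\cdot j}$. Let $S_0$ be the subspace $\{(u,v,0):u,v\in\mathbb F_2^m\}$. Choose a matrix $A$ over $\mathbb F_2$ with both $A$ and $I+A$ invertible. Multiplication by an element of $\mathbb F_{2^m}\setminus\{0,1\}$ gives such a matrix. On $S_0$, define the classical bent functions
$$f_1=(-1)^{u\cdot v},\qquad f_2=(-1)^{u\cdot Av},\qquad f_3=f_1f_2,$$
and set $\beta^*_{S_0}=(f_1+f_2+f_3)/(3\sqrt s)$.

Summing first over $u$ shows that $\sum_{j\in S_0}x_{ij}f_l(j)=\pm\sqrt s$ for all $i$ and $l$, with the plus sign at $i=0$. Hence $|X\beta^*|_\infty\le1$, and the bounds on $\Sigma^*$ follow from $\ddot\psi_0(1)>1/6$.

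The function $f_1+f_2+f_3$ takes only the values $3$ and $-1$, and its sum is $3\sqrt s$. It is therefore positive at $(s+3\sqrt s)/4\le5s/16$ points. Thus $\sum_{j\in S_0}\operatorname{sgn}(\beta_j^*)\le-3s/8$.

Suppose that $|h|_2\le1/12$. Since $|\beta_j^*|\ge1/(3\sqrt s)$ on $S_0$, the signs of $\hat\beta_j$ and $\beta_j^*$ differ for at most $s/16$ indices in $S_0$. So the subgradients in (3) satisfy $\sum_{j\in S_0}d_j\le-s/4$. On the other hand, $\sum_{j\in S_0}x_{ij}=sI\{i\in S_0^\perp\}$ and $|S_0^\perp|=n/s$. Summing (3) over $S_0$ gives
$$\frac{\lambda s}4\le\frac sn\Big|\sum_{i\in S_0^\perp}(y_i-\hat\mu_i)\Big|\le1 .$$
Hence $\lambda\le4/s$, which proves the first assertion.

Still supposing $|h|_2\le1/12$, orthogonality and (3) give
$$|y-\hat\mu|_2/\sqrt n=|X'(y-\hat\mu)/n|_2\le\lambda\sqrt n\le4\sqrt n/s .$$
But $|y_i-\dot\psi_0(\theta_i^*)|\ge1/(1+e)$ and $\dot\psi_0$ is $1/4$-Lipschitz. The left side is thus at least $1/(1+e)-1/48>1/5$. This forces $s<20\sqrt n$ and proves the second assertion.

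(ii) *The design.* Let $J$ consist of the first $3s/4$ indices. Put $\beta_j^*=1/\sqrt s$ on $J$ and $\beta_j^*=-3/\sqrt s$ elsewhere. Then $\mathbf 1'\beta^*=0$ and $|\beta^*|_2^2=3$. Let $\Pi=I-\mathbf 1\mathbf 1'/s$. Take $n/s$ rows equal to $\mathbf 1'$. Take the other rows to be $r^i\Pi$, where the $r^i$ are independent uniform sign vectors.

For fixed $b\perp\mathbf 1$, the Paley–Zygmund and Chebyshev inequalities give
$$P\{|r^ib|\ge|b|_2/2,\ |r^i\beta^*|\le7\}\ge3/16-3/49>1/8 .$$
As $b$ varies, these events form a class of VC dimension $O(s)$. The expected uniform deviation of their empirical frequencies is therefore $O(\sqrt{s/n})$ (Vershynin, 2018, Theorem 8.3.23). For large $C_0$, we can thus fix a realization in which, for every $b\perp\mathbf 1$, at least $n/16$ of these rows satisfy both inequalities. With $c_1=\ddot\psi_0(8)/64$,
$$b'\Sigma^*b\ge(\mathbf 1'b)^2/(4s)+c_1|\Pi b|_2^2\ge c_1|b|_2^2\qquad\text{for all }b.$$
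Put $C_1=2/c_1$ and $c_0=1/(16C_1)\le c_1$. By Hoeffding's inequality, $|\dot\ell_0(\beta^*)|_\infty\le\lambda$ with the stated probability. We work in this event.

*One stage.* Consider any stage with $0\le\lambda_j\le\lambda$ and
$$\sum_{j\in J}\lambda_j\ge\lambda s/2. \tag{12}$$
Let $f=\Pi h$. The rows $\mathbf 1'$ annihilate $f$, and $x^if=x^ih$ for the other rows. The choice of the design and (3) imply
$$c_1|f|_2\min(|f|_2,1)\le\langle f,\dot\ell_0(\hat\beta)-\dot\ell_0(\beta^*)\rangle\le2\lambda\sqrt s\,|f|_2 .$$
Since $C_1\lambda\sqrt s<1$, it follows that $|f|_2\le C_1\lambda\sqrt s$.

On $J$ we have $\hat\beta_j=t+f_j$ for a common number $t$. Suppose that $|t|>4C_1\lambda$. Then all but at most $s/16$ of these coordinates have the sign of $t$. By (12),
$$\operatorname{sgn}(t)\sum_j\lambda_jd_j\ge\lambda s\Big(\frac12-\frac18-\frac14\Big)>1 .$$
However, the entries of each row $r^i\Pi$ sum to zero, so summing (3) over all $j$ gives $|\sum_j\lambda_jd_j|\le1$. This contradiction shows that $|t|\le4C_1\lambda$, and hence $|\hat\beta_J|_1\le4C_1\lambda s$. Consequently,
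$$|h|_2\ge|h_J|_1/\sqrt s\ge3/4-4C_1\lambda\sqrt s\ge1/2 .$$

*Induction.* Condition (12) holds at stage zero. If it holds at one stage, the next penalty levels satisfy
$$\sum_{j\in J}\dot\rho_\lambda(|\hat\beta_j|)\ge3\lambda s/4-4\kappa C_1\lambda s\ge\lambda s/2 .$$
Thus it holds at every stage. $\square$

## References

Abramovich, F. and Grinshtein, V. (2016). Model selection and minimax estimation in generalized linear models. *IEEE Trans. Inform. Theory* 62.

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Statist.* 4.

Bickel, P., Ritov, Y. and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.

Buja, A., Stuetzle, W. and Shen, Y. (2005). Loss functions for binary class probability estimation and classification: structure and applications. Technical report.

Burstein, W., Iosevich, A. and Krause, B. (2026). Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568.

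Dunn, P. and Smyth, G. (1996). Randomized quantile residuals. *J. Comput. Graph. Statist.* 5.

Fan, J., Liu, H., Sun, Q. and Zhang, T. (2018). I-LAMM for sparse learning: simultaneous control of algorithmic complexity and statistical error. *Ann. Statist.* 46.

Grønlund, A., Kamma, L., Larsen, K. G., Mathiasen, A. and Nelson, J. (2019). Margin-based generalization lower bounds for boosted classifiers. *NeurIPS*.

Haviv, I. and Regev, O. (2017). The restricted isometry property of subsampled Fourier matrices. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2169.

Huang, J. and Zhang, C.-H. (2012). Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications. *J. Mach. Learn. Res.* 13. Theorem numbers refer to the arXiv version of December 2011.

Loh, P.-L. and Wainwright, M. (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *J. Mach. Learn. Res.* 16.

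Negahban, S., Ravikumar, P., Wainwright, M. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.* 27.

Ostrovskii, D. and Bach, F. (2021). Finite-sample analysis of M-estimators using self-concordance. *Electron. J. Statist.* 15.

van de Geer, S. and Müller, P. (2012). Quasi-likelihood and/or robust estimation in high dimensions. *Statist. Sci.* 27.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Ye, F. and Zhang, C.-H. (2010). Rate minimaxity of the Lasso and Dantzig selector for the $\ell_q$ loss in $\ell_r$ balls. *J. Mach. Learn. Res.* 11.

Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *J. Mach. Learn. Res.* 2.

Zhang, T. (2010). Analysis of multi-stage convex relaxation for sparse regularization. *J. Mach. Learn. Res.* 11.
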